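\documentclass[a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\Ro}{\mathrm{Ric}^{\circ}}
\newcommand{\Sc}{\mathrm{Sc}}
\newcommand{\Rm}{\mathrm{Rm}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\card}{card}

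\begin{document}

\title{Graph Laplacians on iterated Shared Nearest Neighbor graphs following the Ricci flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Shared Nearest Neighbor (SNN) similarity of two data points is the overlap of their $k$-nearest neighbor ($k$-NN) lists. SNN and $k$-NN graph Laplacians have the same continuum limit, which suggests that passing to shared neighbors leaves the geometry unchanged. We ask what happens when the construction is repeated, each point replacing its list by the $k$ points with which it shares the most neighbors. We show that the geometry moves. For any smooth positive density on a closed $m$-manifold, after an exponentially decaying transient, each of the first rounds changes the metric encoded in the lists by $-2\tau$ times its trace-free Ricci tensor, with an explicit $\tau\asymp(k/n)^{2/m}$. For uniform samples from an orbit of a compact group, and $Cn(\log n)^{-m/2}\leq k\ll n$, we follow the iteration for $t/\tau$ rounds. The SNN graph Laplacian then converges, pointwise at a linear rate and in its eigenvalues, to the Laplace-Beltrami operator of Hamilton's normalized Ricci flow at time $t$. This limit is independent of $t$ exactly when the orbit is an Einstein manifold.
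\end{abstract}

\section{Introduction}

Let $X=\{x_1,\cdots,x_n\}$ be sampled with density $p$ from a closed $m$-dimensional manifold $\M\subset\mathbb{R}^d$. Euclidean distance, a {\it primary} similarity measure, gives each point a list of $k$ nearest neighbors. The size of the overlap of two lists is a {\it secondary} similarity measure, and it is the edge weight of the Shared Nearest Neighbor (SNN) graph. This construction goes back to Jarvis and Patrick \cite{JP} and is a standard tool for high dimensional data \cite{Houle}.

The continuum limits of both graphs are known. Calder and Garc\'ia Trillos \cite{CG} proved that the unnormalized $k$-NN graph Laplacian converges, pointwise and spectrally, to a multiple of
\begin{equation}\label{known}
-p^{-1}\mathrm{div}(p^{1-2/m}\nabla f);
\end{equation}
see \cite{CTW} for faster pointwise rates with smooth weights. Neuman \cite{Neuman} obtained the same operator as the pointwise limit of the SNN graph Laplacian, and concluded that spectral information saturates at the primary level.

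A secondary similarity also ranks the data. It therefore produces new lists, a tertiary similarity, and so on; iterated re-ranking of this kind is used in image retrieval \cite{PT}. If the information saturates, all these graphs should have the limit \eqref{known}. {\it Do they?}

We show that they do for any fixed number of rounds, but that each round leaves a small systematic change, and that these changes accumulate. Let $g_E$ be the induced metric. The operator \eqref{known} is $-\Delta_g$ for $g=p^{2/m}g_E$, the metric in which $k$-NN lists are nearly balls of a common radius $\eps\asymp(k/n)^{1/m}$ (compare \cite{BS}). Theorem \ref{thm:general} states that, after a transient, a round acts on this metric as
\begin{equation}\label{step}
g\mapsto g-2\tau\,\Ro(g),\qquad \tau=\frac{\eps^2}{8(m+1)},
\end{equation}
where $\Ro$ is the trace-free Ricci tensor. This holds for every smooth $\M$ and $p$, in the range of $k$ used in \cite{Neuman}. Theorem \ref{thm:flow} treats uniform samples from a group orbit, such as the set of all rotations of a signal. It shows that the SNN graph Laplacian $\cL_r$ of round $r$ satisfies, with high probability,
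\begin{equation}\label{introflow}
\max_i|\cL_{\lfloor t/\tau\rfloor}f(x_i)+\Delta_{g(t)}f(x_i)|=O((k/n)^{1/m}),
\end{equation}
where $g(t)$ is the normalized Ricci flow \cite{Hamilton} started at $g$. For \eqref{introflow} we need both the symmetry and $k\geq Cn(\log n)^{-m/2}$. We trace these restrictions to a linear instability of the iteration in dimensions $m\geq3$ (Proposition \ref{prop:unstable}), although we do not prove that they are necessary.

Several earlier works relate neighborhoods to Ricci curvature. Csik\'os and Horv\'ath \cite{CH} proved that a manifold is Einstein if the volume of the intersection of two small equal balls depends only on their radius and the distance between their centers; this is the static counterpart of \eqref{step}. Neighborhood overlap was proposed as a substitute for Ollivier's curvature in \cite{Pal}, and Ollivier's curvature of random geometric graphs is known to converge to the Ricci curvature \cite{HLTK,GW,ALP}. These results concern a fixed geometry. Closest to \eqref{step} is the work of Gigli and Mantegazza \cite{GM}, who compare heat kernels in transport distance and obtain a family of metrics that is tangent to the Ricci flow at time zero but differs from it afterwards. Here the update only counts and sorts, it is applied to its own output on one fixed sample, and we follow it for a diverging number of rounds. To our knowledge, no continuum limit of iterated SNN graphs has been published.\\

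\noindent{\it Outline.} Section \ref{sec:setup} defines the iterated graphs. Section \ref{sec:main} states the results, discusses their consequences and collects the tools. Section \ref{sec:proof} contains the main proof, with four computations deferred to the Appendix \ref{appx}.

\section{Set-up}\label{sec:setup}

\subsection{Preliminary}

{\it Manifold set-up.} The submanifold $\M\subset\mathbb{R}^d$ is smooth, closed and connected, of dimension $m\geq2$. The points $x_i$ are i.i.d.\ with law $\mu=p\,dVol_{g_E}$, where $p$ is smooth and positive. We put $g:=p^{2/m}g_E$. The volume measure of $g$ is $\mu$, and $-\Delta_gf$ equals \eqref{known}. We write $\Sc$ for the scalar curvature and $\Ro(g):=\Ric(g)-\frac1m\Sc(g)g$. A metric is called Einstein if $\Ro=0$, which always holds when $m=2$.\\

\noindent{\it Notation.} Let $\alpha_j$ be the volume of the unit ball of $\mathbb{R}^j$, and $\alpha:=\alpha_m$. The length scale, the time step and the sampling error are
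\[
\eps:=\Big(\frac{k}{\alpha n}\Big)^{1/m},\qquad \tau:=\frac{\eps^2}{8(m+1)},\qquad \nu:=\sqrt{\frac{\log n}{k}}.
\]
Let $V(s)$ be the volume of the intersection of two unit balls of $\mathbb{R}^m$ with centers at distance $s$. Then $V'(s)=-\alpha_{m-1}(1-s^2/4)^{(m-1)/2}$ on $[0,2]$, and we set $D:=-V'(1)$. Closed geodesic balls are denoted by $\cB(x,\cdot)$. The constants $C,c$, and those in $O(\cdot)$, may vary between lines and depend on $\M$, $p$ and the time horizon $t_*$ below. They never depend on $n$, $k$ or the round $r$.

\subsection{Iterated SNN graphs and their Laplacians}

\begin{definition}
For $x\in X$, let $NN_0(x)$ consist of the $k$ points of $X\setminus\{x\}$ nearest to $x$ in $\mathbb{R}^d$. Given the lists $NN_r$, put
\[
N_r(x,y):=\card(NN_r(x)\cap NN_r(y)),
\]
and let $NN_{r+1}(x)$ consist of the $k$ points $y\in X\setminus\{x\}$ with the largest $N_r(x,y)$. Ties are broken arbitrarily.
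\end{definition}

The SNN graph of round $r$ has the cosine weights $N_r/k$. Its unnormalized Laplacian is
\begin{equation}\label{def:L}
\cL_ru(x_i):=\frac{m+2}{k\eps^2}\sum_{j}\frac{N_r(x_i,x_j)}{k}\,(u(x_i)-u(x_j)).
\end{equation}
Up to a constant factor, $\cL_0$ is the operator studied in \cite{Neuman}.

\begin{definition}
Let $A^-(x)\subset A^+(x)$, $x\in\M$, be two families of sets. We say that $NN_r$ {\it lies between} $A^-$ and $A^+$ if
\[
(X\setminus\{x\})\cap A^-(x)\subset NN_r(x)\subset A^+(x)\quad\text{for every }x\in X.
\]
We say that $NN_r$ is {\it $\delta$-close} to a metric if it lies between the geodesic balls of radii $(1-\delta)\eps$ and $(1+\delta)\eps$ of that metric.
\end{definition}

\section{Main results}\label{sec:main}

\begin{assumption}\label{assumption}
Throughout, $(\log n)^{\frac{m}{m+4}}n^{\frac{4}{m+4}}\ll k\ll n$, and $n$ is sufficiently large.
\end{assumption}

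This is the range of $k$ in \cite{Neuman}. It says exactly that $\eps\to0$ and $\nu\ll\eps^2$.

\begin{theorem}\label{thm:general}
There are $\gamma=\gamma(m)\in(0,1)$, a constant $C_1\geq2$ and a smooth symmetric $2$-tensor $E$, depending only on $\M$ and $p$, with the following property. Put $\eta_r:=C_1^{r+1}(\eps^3+\nu)$. With probability at least $1-n^{-2}$, for every $r\geq 0$ with $\eta_r\leq\eps^2$:
\begin{enumerate}
\item[(a)] if $r\geq1$, then $NN_r$ is $C(\gamma^r\eps^2+\eta_r)$-close to the metric $g+\eps^2E-2r\tau\Ro(g)$;
\item[(b)] if $r\geq1$, then for every $x\in X$, with $\mathbb{S}_x$ the unit sphere of $(T_x\M,g)$,
\[
\frac{\card(NN_{r+1}(x)\setminus NN_r(x))}{k}=\frac{\tau}{2\alpha}\int_{\mathbb{S}_x}|\Ro(v,v)|\,dv+O(\gamma^r\eps^2+\eta_r);
\]
\item[(c)] $\max_i|\cL_rf(x_i)+\Delta_gf(x_i)|\leq C(r+1)\|f\|_{C^3}\,\eps$ for all $f\in C^3(\M)$.
\end{enumerate}
\end{theorem}

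For fixed $r$ we have $\eta_r=o(\eps^2)$. If $k=n^a$ with $4/(m+4)<a<1$, the theorem covers $c\log n$ rounds.

We call the data {\it homogeneous} if a compact group $G$ of isometries of $\mathbb{R}^d$ acts transitively on $\M$ and $p$ is constant. Every $G$-invariant metric of volume one has volume measure $\mu$ and constant scalar curvature. On the finite dimensional manifold of these metrics, Hamilton's normalized Ricci flow is the ordinary differential equation
\begin{equation}\label{flow}
\partial_tg(t)=-2\Ro(g(t)),\qquad g(0)=g.
\end{equation}

\begin{theorem}\label{thm:flow}
Let the data be homogeneous, and suppose that the solution of \eqref{flow} exists on $[0,t_*]$. There is $C_*$ such that, if $C_*n(\log n)^{-m/2}\leq k\ll n$, the following holds with probability at least $1-n^{-2}$. For every $0\leq r\leq t_*/\tau$, the lists $NN_r$ are $C\eps$-close to $g(r\tau)$, and
\[
\max_i|\cL_rf(x_i)+\Delta_{g(r\tau)}f(x_i)|\leq C\|f\|_{C^3}\,\eps\quad\text{for all }f\in C^3(\M).
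\]
\end{theorem}

\begin{remark}
In the notation of \cite{Neuman}, $\cL^{snn}=\frac{\alpha}{2^{m+2}(m+2)}\cL_0$ and $\Delta^{snn}=-\frac12\Delta_g$. The case $r=0$ of Theorem \ref{thm:general}(c) thus confirms the limit operator found there, but with the constant $\frac{\alpha}{2^{m+1}(m+2)}$ in place of $\frac1{m+2}$. The reason is that the overlap weight varies like $V$ across its support and cannot be replaced by its value on the diagonal. We use no estimate from \cite{Neuman}.
\end{remark}

\subsection{Ramifications of Theorems \ref{thm:general} and \ref{thm:flow}}

Theorem \ref{thm:general}(b) shows that curvature can be read from the number of neighbors that a point exchanges in one round. Letting $n\to\infty$ and then $r\to\infty$, the lists settle at order $\eps^2$ if and only if $p^{2/m}g_E$ is Einstein. They always do so on surfaces. For $m\geq3$ a nonconstant density can keep them moving even on a flat manifold, because
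\[
\Ro(g)=\Ro(g_E)+(m-2)\,p^{1/m}(\nabla^2p^{-1/m})^{\circ},
\]
with the trace-free Hessian taken in $g_E$.

\subsubsection{Spectral information}

Let $\lambda_l$ denote the $l$th smallest eigenvalue, counted with multiplicity.

\begin{corollary}\label{cor:spec}
Fix $l$. For every fixed $r\geq0$, $\lambda_l(\cL_r)\to\lambda_l(-\Delta_g)$ almost surely. Under the hypotheses of Theorem \ref{thm:flow}, for every $t\in[0,t_*]$,
\[
\lambda_l(\cL_{\lfloor t/\tau\rfloor})\to\lambda_l(-\Delta_{g(t)})\quad\text{almost surely}.
\]
\end{corollary}

For any solution of $\partial_tg=-2\Ro$, the first variation of the scalar curvature is
\begin{equation}\label{scal}
\partial_t\Sc=-\frac{m-2}{m}\Delta\Sc+2|\Ro|^2.
\end{equation}
In the homogeneous case $\Delta\Sc=0$, so $\Sc$ is strictly increasing unless $g$ is Einstein. The spectrum determines $\int\Sc\,d\mu$ through the heat trace. Hence {\it the limiting spectrum is independent of $t$ if the orbit is Einstein, and otherwise the spectra at any two distinct times are different.}

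For example, let $\M=\mathbb{S}^2\times\mathbb{S}^1\subset\mathbb{R}^5$, and let $a$ be the squared radius of the sphere in $g$. Under \eqref{flow} it becomes $a-2t/3$, so the eigenvalue $2/a$ moves to $2/(a-2t/3)$.

As a second example, let $\M$ be a free orbit of $SO(3)$, such as the set of rotations of a band-limited object with no symmetry. By \cite{IJ}, the normalized Ricci flow of every left-invariant metric on $SU(2)$, and hence on $SO(3)$, exists for all $t\geq0$ and converges to a round metric. As $n\to\infty$ and then $t\to\infty$, the graph eigenvalues therefore tend to $4\pi^{4/3}j(j+1)$, with multiplicity $(2j+1)^2$, $j\geq0$, whatever the object was.

\subsubsection{An instability}

Without symmetry, \eqref{scal} is a backward heat equation when $m\geq3$. This is why Hamilton \cite{Hamilton} normalized his flow by the average scalar curvature rather than the pointwise one. The iteration has the same instability. In flat space, with lengths measured in units of $\eps$, perturb the radius of the neighborhood of $x$ in direction $v$ by $h(x,v)$. The first order terms in the proof of Lemma \ref{lem:round} give the linearized update
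\begin{equation}\label{linearized}
h\mapsto \Pi_0\big[\cC h(x,v)+\cC h(x+v,-v)\big],
\end{equation}
where $\cC$ is the cap integral \eqref{def:C} and $\Pi_0$ subtracts the mean over $v$.

\begin{proposition}\label{prop:unstable}
Let $m\geq3$. For all small $b>0$, the operator \eqref{linearized} has an eigenfunction $e^{ibx_1}\phi(v)$ with real eigenvalue at least $1+\frac{m-2}{8m(m+1)}b^2-Cb^4>1$.
\end{proposition}

The coefficient is exactly the growth predicted by \eqref{scal} at frequency $b/\eps$ over time $\tau$. One should therefore expect sampling errors to grow exponentially in $r$. The lower bound on $k$ in Theorem \ref{thm:flow} keeps the number of rounds below a small multiple of $\log n$.

\subsection{Outline of the proof}

We describe a neighborhood by its radial deviation from a geodesic ball, expanded in spherical harmonics. To leading order, a round removes the odd harmonics, contracts the even ones of degree at least four, and preserves those of degree two. Curvature adds $\tau\Ro$ to the degree two part, which is a change of metric. This gives Theorem \ref{thm:general}. For Theorem \ref{thm:flow} we absorb the degree two part into the metric after every round, and the resulting metrics form an Euler scheme for \eqref{flow}. The device of removing quadratic harmonics by a linear map and contracting the rest is due to Fish, Nazarov, Ryabogin and Zvavitch \cite{FNRZ}, who used it for iterated intersection bodies in $\mathbb{R}^m$.

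\subsubsection{Local Riemannian geometry}

From now on geometric objects refer to a metric $\hat g$ with volume measure $\mu$. It is either $g$ or a member of a fixed compact set of invariant metrics, and all estimates are uniform in it. For $x\neq y$ we write
\[
y=\exp_x(\eps sv),\qquad \eps s=d(x,y),\qquad v\in\mathbb{S}_x,
\]
and we let $\bar v\in\mathbb{S}_y$ point back to $x$ along the same geodesic.

In normal coordinates the volume density is $1-\frac16\Ric(z,z)+O(|z|^3)$, and
\begin{equation}\label{dist}
d(\exp z,\exp z')^2=|z-z'|^2-\tfrac13\Rm(z,z',z',z)+O((|z|+|z'|)^5).
\end{equation}
Let $\eps^2\leq\delta\leq\eps$. By \eqref{dist}, for $|s-1|\leq1/2$, $|t-1|\leq2\delta$ and $u\in\mathbb{S}_x$,
\begin{equation}\label{band}
\eps^{-2}d(\exp_x(\eps tu),y)^2=1-2s\,(u\cdot v-s/2)+O(\delta).
\end{equation}
Next, let $S$ be a symmetric $2$-tensor with $\|S\|_{C^3}\leq\delta$. The map $(\exp_x^{\hat g+S})^{-1}\circ\exp_x^{\hat g}$ agrees with the identity to first order at $0$, and its second derivatives are $O(\delta)$. Hence
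\begin{equation}\label{chart}
\eps^{-1}(\exp_x^{\hat g+S})^{-1}\exp^{\hat g}_x(\eps z)=z+O(\eps\delta)\quad\text{in }C^1(\{|z|\leq4\}),
\end{equation}
and for $s\leq4$,
\begin{equation}\label{change}
d_{\hat g+S}(x,y)=\eps s\,\big(1+\tfrac12S(v,v)+O(\eps\delta)\big).
\end{equation}

\subsubsection{Concentration}

Let $\psi(x,y,\cdot)$ be a deterministic measurable function, bounded by $C$ and supported in $\cB(x,4\eps)$. Bernstein's inequality, conditionally on $x_i$ and $x_j$ (possibly $i=j$), gives
\begin{equation}\label{conc}
\bigg|\frac{\alpha}{k}\sum_{l\neq i,j}\psi(x_i,x_j,x_l)-\eps^{-m}\int\psi(x_i,x_j,z)\,d\mu(z)\bigg|\leq C\nu
\end{equation}
with probability at least $1-n^{-6}$. We will use \eqref{conc} for a bounded number of functions in each of $O(\log n)$ rounds, and none of these functions depends on the sample. All these instances hold, for all $i,j$, on an event of probability at least $1-n^{-2}$. We work on this event. In particular, no independence between rounds is needed.

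\section{Main proof}\label{sec:proof}

A {\it profile} is a continuous function $h(x,u)$, $x\in\M$, $u\in\mathbb{S}_x$. It defines neighborhoods and an overlap function,
\[
B_h(x):=\{\exp_x(\eps tu):0\leq t\leq1+h(x,u)\},\qquad W_h(x,y):=\eps^{-m}\mu(B_h(x)\cap B_h(y)).
\]
Let $\bar h(x)$ be the mean of $h(x,\cdot)$, let $\Pi_0h:=h-\bar h$, and put $\kappa:=\Sc/(6m(m+2))$. If $\|h\|_\infty=O(\delta)$ with $\eps^2\leq\delta\leq\eps$, integration in normal coordinates gives
\begin{equation}\label{vol}
\eps^{-m}\mu(B_h(x))=\alpha+m\alpha\,(\bar h(x)-\eps^2\kappa(x))+O(\eps\delta),\qquad W_h(x,y)=V(s)+O(\delta).
\end{equation}
We use two operators that act on each sphere separately:
\begin{equation}\label{def:C}
\cC h(x,v):=\frac1D\int_{u\cdot v\geq1/2}h(x,u)\,du,\qquad \cK h(x,v):=\Pi_0[\cC h(x,v)+\cC h(x,-v)].
\end{equation}
Let $\Pi$ be the orthogonal projection onto the spherical harmonics of degree two, which are the trace-free quadratic forms.

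\begin{lemma}\label{lem:mult}
On harmonics of degree $l\geq1$, $\cC$ is multiplication by $c_l=\mathbb{E}(\frac12+\frac{i\sqrt3}{2}\xi)^{l-1}$, where $\xi$ is one coordinate of a uniform point of $\mathbb{S}^m$. Moreover $\cK=\Pi+\cK_\perp$, where $\cK_\perp$ vanishes on constants, $\Pi\cK_\perp=\cK_\perp\Pi=0$, and
\[
\|\cK_\perp^jh\|_\infty\leq C\gamma^j\|h\|_\infty\quad(j\geq0)\quad\text{for some }\gamma=\gamma(m)<1.
\]
\end{lemma}

\begin{proof}
Let $P_l^m$ be the Legendre polynomial of degree $l$ in dimension $m$, with $P_l^m(1)=1$; see \cite[Chapter 2]{AH} for the identities used here. The Legendre equation and the formula $(P_l^m)'=\frac{l(l+m-2)}{m-1}P_{l-1}^{m+2}$ give
\[
\big((1-t^2)^{\frac{m-1}2}P^{m+2}_{l-1}(t)\big)'=-(m-1)(1-t^2)^{\frac{m-3}2}P_l^m(t).
\]
By the Funk-Hecke formula,
\[
c_l=\frac{(m-1)\alpha_{m-1}}{D}\int_{1/2}^1P_l^m(t)(1-t^2)^{\frac{m-3}2}dt=P^{m+2}_{l-1}(1/2).
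\]
Laplace's integral for $P_{l-1}^{m+2}$ is the stated expectation.

The multiplier of $\cK$ is $0$ for $l=0$ and for odd $l$, and is $2c_l$ otherwise. We have $2c_2=1$. For $l\geq4$, since $\mathbb{E}\xi^2=1/(m+1)\leq1/3$,
\[
2|c_l|\leq\gamma:=2\,\mathbb{E}\Big(\frac{1+3\xi^2}{4}\Big)^{3/2}<2\,\mathbb{E}\,\frac{1+3\xi^2}{4}\leq1.
\]
So $\cK_\perp$ has norm at most $\gamma$ on $L^2(\mathbb{S}_x)$. It has a bounded kernel, and hence maps $L^2$ boundedly to $L^\infty$.
\end{proof}

Curvature enters through the next lemma, which is proved in the Appendix \ref{sec:lens}.

\begin{lemma}\label{lem:lens}
There is a constant $b_m$ such that, for $|s-1|\leq1/2$,
\[
W_0(x,y)=V(s)+D\big(\tau\Ric(v,v)-b_m\eps^2\Sc(x)\big)+O(\eps^2|s-1|+\eps^3).
\]
\end{lemma}

We now quantify the statement that the largest values of $W(x,\cdot)$ are taken on $B_{h'}(x)$. The quotient $(V(a)-V(s))/\min\{s-a,1\}$, for $|a-1|\leq1/4$ and $0\le s\neq a$, lies in $[2c_0,1/(2c_0)]$ for some $c_0=c_0(m)>0$.

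\begin{definition}
A function $W$ on $\M\times\M$ {\it selects} the profile $h'$ with {\it defect} $\zeta$ if $\|h'\|_\infty\leq1/4$ and there are functions $\theta(x)$ and $\beta(x,y)\in[c_0,1/c_0]$ such that, for all $x\neq y$,
\[
|\eps^{-m}\mu(B_{h'}(x))-\alpha|\leq\zeta,\qquad|W(x,y)-\theta(x)+\beta(x,y)\rho(x,y)|\leq\zeta,
\]
where $\rho(x,y):=\min\{s-1-h'(x,v),1\}$.
\end{definition}

We say that $h$ has {\it size} $\delta$ if $\|h\|_\infty\leq\delta$ and $|\cC h(y,\bar v)-\cC h(x,-v)|\leq\eps\delta$ whenever $s\leq2$.

\begin{lemma}\label{lem:round}
Let $\eps^2\leq\delta\leq\eps$.
\begin{enumerate}
\item[(i)] Suppose that, for a profile $q=O(\delta)$ and all $x\neq y$,
\begin{equation}\label{expansion}
W(x,y)=V(s)+Dq(x,v)+O(\delta\min\{|s-1|,1\}+\eps\delta).
\end{equation}
Then $W$ selects $\Pi_0q+\eps^2\kappa$ with defect $C\eps\delta$.
\item[(ii)] If $h$ has size $\delta$, then $W_h$ satisfies \eqref{expansion} with
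\[
q(x,v)=\cC h(x,v)+\cC h(x,-v)+\tau\Ric(v,v)-b_m\eps^2\Sc(x).
\]
Hence $W_h$ selects $\cT h:=\cK h+\tau\Ro+\eps^2\kappa$ with defect $C\eps\delta$.
\end{enumerate}
\end{lemma}

Here and below a symmetric $2$-tensor is identified with its quadratic form on unit vectors.

\begin{proof}
(i) Put $h':=\Pi_0q+\eps^2\kappa$. The volume condition follows from \eqref{vol}. By the choice of $c_0$,
\[
V(s)=V(1+h')-\beta_0\rho=V(1)-Dh'-\beta_0\rho+O(\delta^2),\qquad\beta_0\in[2c_0,1/(2c_0)].
\]
The quantity $\theta:=V(1)+D(q-h')$ depends only on $x$. The error in \eqref{expansion} is $O(\delta|\rho|+\eps\delta)$, and its first part is absorbed by changing $\beta_0$ by $O(\delta)$.

(ii) By \eqref{vol} we may assume $|s-1|\leq1/2$. Write $1_{B_h(x)}=1_{\cB(x,\eps)}+e_x$. The function $e_x$ is supported on points $z=\exp_x(\eps tu)$ with $|t-1|\leq\delta$, where the volume element is $\eps^m(1+O(\delta))\,dt\,du$, and $\int e_x\,dt=h(x,u)$. Discard the band $|u\cdot v-s/2|\leq C\delta$, which has area $O(\delta)$. For the remaining $u$, \eqref{band} shows that $e_y(z)=0$, and that $z\in\cB(y,\eps)$ exactly when $u\cdot v\geq s/2$. Therefore $\eps^{-m}\int|e_xe_y|\,d\mu=O(\delta^2)$, and
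\[
\eps^{-m}\int_{\cB(y,\eps)}e_x\,d\mu=\int_{u\cdot v\geq s/2}h(x,u)\,du+O(\delta^2)=D\,\cC h(x,v)+O(\delta|s-1|+\delta^2).
\]
Exchanging $x$ and $y$ gives the term $D\,\cC h(y,\bar v)=D\,\cC h(x,-v)+O(\eps\delta)$. The remaining term of $W_h$ is $W_0$, which is given by Lemma \ref{lem:lens}.
\end{proof}

The next two lemmas pass from these deterministic statements to the sample.

\begin{lemma}\label{lem:sample}
Let $A^-(x)\subset A(x)\subset A^+(x)\subset\cB(x,3\eps/2)$ be deterministic, with $\mu(A^+(x)\setminus A^-(x))\leq\eta\eps^m$. Put $W(x,y):=\eps^{-m}\mu(A(x)\cap A(y))$. If $NN_r$ lies between $A^-$ and $A^+$, then
\begin{equation}\label{overlap}
|\alpha N_r(x,y)/k-W(x,y)|\leq C(\eta+\nu)\quad\text{for distinct }x,y\in X.
\end{equation}
If also $W$ selects $h'$ with defect $\zeta$, and $\eta+\zeta+\nu\leq c$, then $NN_{r+1}$ lies between $B_{h'-\eta'}$ and $B_{h'+\eta'}$, where $\eta'=C(\eta+\zeta+\nu)$.
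\end{lemma}

\begin{proof}
For \eqref{overlap}, apply \eqref{conc} to the indicators of $A^-(x)\cap A^-(y)$ and $A^+(x)\cap A^+(y)$.

Let $\sigma$ be a large multiple of $\eta+\zeta+\nu$, and fix $x\in X$. The score $\alpha N_r(x,y)/k$ differs from $\theta-\beta\rho$ by at most $\sigma$. By the volume condition and \eqref{conc}, more than $k$ points of $X\setminus\{x\}$ have $\rho\leq\sigma$, and fewer than $k$ have $\rho\leq-\sigma$. The $k$th largest score is therefore within $\sigma+\sigma/c_0$ of $\theta$. Choose $\eta'=C\sigma$ with $c_0\eta'>2\sigma+\sigma/c_0$. Points with $\rho\leq-\eta'$ then score strictly above the $k$th largest score, and points with $\rho>\eta'$ score strictly below it.
\end{proof}

\begin{lemma}\label{lem:lap}
Let $\eps^2\leq\delta\leq1$, and suppose that for distinct $x,y\in X$
\begin{equation}\label{kernel}
|\alpha N_r(x,y)/k-V(s)|\leq\delta\,1_{\{s\leq4\}}.
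\end{equation}
Then $\max_i|\cL_rf(x_i)+\Delta_{\hat g}f(x_i)|\leq C\|f\|_{C^3}\,\delta/\eps$ for all $f\in C^3(\M)$.
\end{lemma}

\begin{proof}
Fix $i$. By \eqref{conc}, $O(k)$ indices $j$ contribute to \eqref{def:L}. For these put $z_j:=\eps^{-1}\exp_{x_i}^{-1}x_j$. If $P$ is a monomial of degree one or two, then \eqref{kernel}, \eqref{conc} and $\nu\leq\eps^2$ give
\[
\frac1k\sum_j\frac{N_r(x_i,x_j)}{k}P(z_j)=\alpha^{-2}\int_{\mathbb{R}^m}V(|z|)P(z)\,dz+O(\delta).
\]
The function $\alpha^{-2}V(|z|)$ is the density of the sum of two independent uniform points of the unit ball. It has mean zero and covariance $\frac2{m+2}I$. Now insert
\[
f(x_j)-f(x_i)=\eps\nabla f\cdot z_j+\tfrac12\eps^2\nabla^2f(z_j,z_j)+O(\eps^3\|f\|_{C^3})
\]
into \eqref{def:L}.
\end{proof}

A nonconstant density shifts the centers of the initial neighborhoods. Let $\hat g=g$, and let $\Phi$ be the time $\eps^2$ flow of $Z:=\frac1{2m}\nabla\log p$. The following is proved in the Appendix \ref{sec:initial}.

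\begin{lemma}\label{lem:initial}
There is a smooth profile $H_0$, independent of $n$ and $k$, such that $NN_0$ lies between the families $B_{\eps^2H_0\mp C(\eps^3+\nu)}(\Phi(x))$. If $p$ is constant, the Euclidean balls of $\mu$-measure $k/n$ meet $\M$ in sets $B_{h_0}(x)$ with $\|h_0\|_{C^1}\leq C\eps^2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Take $\hat g=g$. The overlap function of the sets $B_{\eps^2H_0}(\Phi(x))$ is $W_{\eps^2H_0}(\Phi(x),\Phi(y))$. We have $\Phi^*g=g+\eps^2L_Zg+O(\eps^4)$, where $L_Z$ is the Lie derivative. So, by \eqref{chart} and \eqref{change}, applying $\Phi$ to a pair with $|s-1|\leq1/2$ moves $(x,v)$ by $O(\eps^2)$ and replaces $s$ by $s+s\eps^2\langle\nabla_vZ,v\rangle+O(\eps^3)$. By Lemma \ref{lem:round}(ii) and \eqref{vol}, this overlap function satisfies \eqref{expansion} with $\delta=C\eps^2$ and with $q$ decreased by $\eps^2\langle\nabla_vZ,v\rangle$. It therefore selects $\eps^2H_1$ with defect $C\eps^3$, where $H_1$ is smooth and independent of $n$ and $k$.

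For $r\geq1$ define $\eps^2H_{r+1}:=\cT(\eps^2H_r)$. By Lemma \ref{lem:mult}, for $r\geq2$,
\begin{equation}\label{Hr}
H_r=\Pi H_1+\kappa+\frac{r-1}{8(m+1)}\Ro+\cK_\perp^{r-1}H_1.
\end{equation}
The operators $\cC$, $\Pi$ and $\cK_\perp^j$ commute with parallel transport and are uniformly bounded on $L^\infty$. Hence $\eps^2H_r$ has size $Cr\eps^2$. This is at most $\eps$, since $\eta_r\leq\eps^2$ forces $r\leq\log_2(1/\eps)$. By Lemma \ref{lem:round}, $W_{\eps^2H_r}$ selects $\eps^2H_{r+1}$ with defect $Cr\eps^3$.

Since $r\eps^3+\nu\leq\eta_r$, Lemmas \ref{lem:initial} and \ref{lem:sample} show by induction that, for $C_1$ large,
\begin{equation}\label{sandwich}
NN_{r+1}\text{ lies between }B_{\eps^2H_{r+1}-\eta_{r+1}}\text{ and }B_{\eps^2H_{r+1}+\eta_{r+1}}
\end{equation}
for every $r\geq0$ with $\eta_r\leq\eps^2$.

Define $E$ by $-\frac12E=\Pi H_1+\kappa g-\Ro/(8(m+1))$. Then \eqref{Hr} reads
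\[
\eps^2H_r=-\tfrac12(\eps^2E-2r\tau\Ro)+O(\gamma^r\eps^2),
\]
which also holds trivially for $r=1$. With \eqref{change} and \eqref{sandwich}, this gives (a).

By \eqref{sandwich} and \eqref{conc}, the left side of (b) equals
\[
\alpha^{-1}\int_{\mathbb{S}_x}\eps^2(H_{r+1}-H_r)_+\,dv+O(\eta_r).
\]
Here $\eps^2(H_{r+1}-H_r)=\tau\Ro+O(\gamma^r\eps^2)$, and $\Ro$ has mean zero on $\mathbb{S}_x$. This gives (b).

Finally, \eqref{overlap} and \eqref{expansion} give \eqref{kernel} with $\delta=C(r+1)\eps^2$, and Lemma \ref{lem:lap} gives (c).
\end{proof}

We turn to homogeneous data. Lemma \ref{lem:sample} multiplies errors by a constant in each round, so over $t_*/\tau$ rounds a defect of order $\eps^3$ is too large. The next lemma, proved in the Appendix \ref{sec:invariant}, removes the defect. We write $\Lip h$ for the Lipschitz constant of $h(x,\cdot)$ on $\mathbb{S}_x$.

\begin{lemma}\label{lem:invariant}
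Let $\hat g$ and $h$ be $G$-invariant, with $\|h\|_\infty\leq K\eps^2$ and $\Lip h\leq1$. If $\eps$ is small enough, depending on $K$, then $W_h$ selects with defect $0$ an invariant profile $h'$ such that
\[
\Lip h'\leq C\eps,\qquad\|h'-\cT h\|_\infty\leq C_K\eps^3.
\]
\end{lemma}

\begin{proposition}\label{prop:euler}
In the setting of Theorem \ref{thm:flow}, there are invariant metrics $g_r$ of volume one and invariant profiles $h_r$, $0\leq r\leq t_*/\tau$, with
\[
\|g_r-g(r\tau)\|\leq C\eps,\qquad\|h_r\|_\infty\leq C\eps^2,
\]
for which the sets $A_r:=B_{h_r}$, formed in the metric $g_r$, have the following properties. The set $A_0(x)$ is cut out by the Euclidean ball of $\mu$-measure $k/n$ about $x$. In the metric $g_r$, the overlap function of $A_r$ selects with defect $0$ a profile $h_r'$ with $B_{h_r'}=A_{r+1}$.
\end{proposition}

Invariant tensors form a finite dimensional space, so the choice of norm on them does not matter.

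\begin{proof}
Fix a compact neighborhood $\mathcal{U}$ of $\{g(t):0\leq t\leq t_*\}$ among the invariant metrics of volume one. Let $g_0:=g$, and take $h_0$ from Lemma \ref{lem:initial}. We maintain by induction
\begin{equation}\label{induction}
g_r\in\mathcal{U},\qquad\|h_r\|_\infty\leq K\eps^2,\qquad\Lip h_r\leq1,
\end{equation}
where $K$ is chosen below. In this proof the constants in $O(\cdot)$ may depend on $K$.

Given \eqref{induction}, take $h_r'$ from Lemma \ref{lem:invariant}; this defines $A_{r+1}$. Let $Q$ be the $g_r$-symmetric endomorphism whose quadratic form is $\Pi h_r+\tau\Ro(g_r)$. It is invariant, trace-free and $O(\eps^2)$. Put
\[
g_{r+1}:=g_r(e^{-2Q}\,\cdot\,,\,\cdot\,).
\]
This metric is invariant and has volume one. We identify $(T_x\M,g_r)$ with $(T_x\M,g_{r+1})$ by the isometry $e^Q$, which intertwines the operators $\Pi$ and $\cK_\perp$ of the two metrics.

By \eqref{chart}, the change from rescaled $g_r$-normal coordinates to rescaled $g_{r+1}$-normal coordinates is then $z\mapsto z-Qz+O(\eps^3)$ in $C^1$. Near the unit sphere, this map moves the direction $u$ by $O(\eps^2)$ in $C^1$ and multiplies the length by $1-\langle Qu,u\rangle+O(\eps^3)$. Since $\Lip h_r'\leq C\eps$, the set $A_{r+1}(x)$ is a radial graph in the new coordinates too. Its profile satisfies $\Lip h_{r+1}=O(\eps)\leq1$ and
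\begin{equation}\label{recursion}
h_{r+1}=h_r'-\Pi h_r-\tau\Ro(g_r)+O(\eps^3)=\cK_\perp h_r+\eps^2\kappa(g_r)+O(\eps^3).
\end{equation}
Iterating \eqref{recursion} back to round $0$ and summing the geometric series from Lemma \ref{lem:mult}, we get
\[
\|h_{r+1}\|_\infty\leq C_0\eps^2+O(\eps^3).
\]
Here $C_0$ depends only on $m$, the bound on $h_0$ and $\max_{\mathcal{U}}|\kappa|$, and we may assume $\|h_0\|_\infty\leq C_0\eps^2$. Take $K:=2C_0$. The second condition in \eqref{induction} then propagates for small $\eps$.

Equation \eqref{recursion} also gives $\Pi h_{r+1}=O(\eps^3)$. Thus $g_1=g_0+O(\eps^2)$, and for $r\geq1$,
\[
g_{r+1}=g_r-2\tau\Ro(g_r)+O(\eps^3).
\]
The metrics $g(r\tau)$ satisfy the same recursion with error $O(\eps^4)$, and $\Ro$ is Lipschitz on $\mathcal{U}$. So $a_r:=\|g_r-g(r\tau)\|$ obeys $a_1=O(\eps^2)$ and $a_{r+1}\leq(1+C\tau)a_r+O(\eps^3)$. It follows that $a_{r+1}=O(\eps)$ as long as $(r+1)\tau\leq t_*$. In particular $g_{r+1}\in\mathcal{U}$, which closes the induction.
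\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flow}]
By \eqref{conc}, $NN_0$ lies between the Euclidean balls of $\mu$-measures $(1\mp C\nu)k/n$. Apply Lemma \ref{lem:sample} repeatedly, with $\hat g=g_r$, $A=A_r$ and $\zeta=0$. For a constant $C_2$ independent of $C_*$, we find that $NN_r$ lies between deterministic families $A_r^-\subset A_r\subset A_r^+$ with
\[
\mu(A_r^+(x)\setminus A_r^-(x))\leq C_2^{r+1}\nu\,\eps^m,
\]
as long as $C_2^{r+1}\nu\leq c$.

The lower bound on $k$ gives $\nu\leq n^{-1/3}$ and $t_*/\tau\leq8(m+1)t_*(\alpha/C_*)^{2/m}\log n$. If $C_*$ is large, then $C_2^{r+1}\nu\leq n^{-1/6}\leq\eps^2$ for all $r\leq t_*/\tau$. Hence $NN_r$ is $C\eps^2$-close to $g_r$, and so $C\eps$-close to $g(r\tau)$.

By \eqref{overlap} and \eqref{vol}, condition \eqref{kernel} holds for $\hat g=g_r$ with $\delta=C\eps^2$. Lemma \ref{lem:lap} and the bound $|\Delta_{g_r}f-\Delta_{g(r\tau)}f|\leq C\eps\|f\|_{C^2}$ finish the proof.
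\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:spec}]
We use the following case of the eigenvalue and transport estimates in \cite[Section 1.3]{GGHS}. Let the $x_i$ be uniform on a closed connected submanifold of volume one. Let $\psi\geq0$ be nonzero, nonincreasing, and Lipschitz on its compact support. If $\eps\to0$ and $\eps n^{1/m}/\log n\to\infty$, then the $l$th eigenvalue of
\[
u\mapsto\frac{2}{n\eps^{m+2}}\sum_j\psi(|x_i-x_j|/\eps)(u(x_i)-u(x_j))
\]
converges almost surely to $\sigma_\psi\lambda_l(-\Delta)$, where $\sigma_\psi:=\int_{\mathbb{R}^m} z_1^2\psi(|z|)\,dz$.

Let $\hat g$ be $g$ or $g(t)$, according to the claim. By the two proofs above and the Borel-Cantelli lemma, almost surely \eqref{kernel} holds for $\hat g$ and all large $n$, with $\delta\to0$. Embed $(\M,\hat g)$ isometrically in a Euclidean space, by Nash's theorem. At scale $\eps$, chordal and geodesic distances agree up to a factor $1+O(\eps^2)$. So for fixed small $b>0$ and large $n$, the weights $\alpha N_r/k$ lie between those of the kernels $(V-b)_+$ and $(V+b)1_{[0,4]}$. By the min-max principle, Laplacian eigenvalues are monotone in the weights. Apply the quoted result to both kernels, let $b\to0$, and use $\sigma_V=2\alpha^2/(m+2)$ and $k=\alpha n\eps^m$.
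\end{proof}

\section{Conclusion}

The SNN and $k$-NN graph Laplacians have the same limit because one round of sharing neighbors lasts only a time $\tau\asymp(k/n)^{2/m}$. Repeated rounds move the metric along its trace-free Ricci tensor, and on homogeneous data they trace out the normalized Ricci flow.

Two questions remain open. The first is whether the instability of Proposition \ref{prop:unstable} destroys the manifold structure of a random sample within $O(\log n)$ rounds when $m\geq3$. This would show that the lower bound on $k$ in Theorem \ref{thm:flow} has the right order. The second is to identify the slower motion on surfaces, where $\Ro$ vanishes.

\section{Appendix}\label{appx}

\subsection{Proof of Lemma \ref{lem:lens}}\label{sec:lens}

Use normal coordinates at the midpoint of $x$ and $y$, divided by $\eps$, so that $x=-se/2$ and $y=se/2$, where $e$ is the first basis vector. By \eqref{dist}, each of the two balls is a radial graph about its own center, with radius
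\[
1+\tfrac1{24}\eps^2s^2\,\Rm(e,u,u,e)+O(\eps^3)
\]
in direction $u$. The two unit spheres meet transversally. Let $\Omega$ be the intersection of the Euclidean unit balls, and let $\Gamma:=\{u\in\mathbb{S}^{m-1}:u_1\geq s/2\}$. The two caps of $\partial\Omega$ contribute equally, so $W_0=V(s)+\eps^2I(s)+O(\eps^3)$, where
\[
I(s)=\frac{s^2}{12}\int_\Gamma\Rm(e,u,u,e)\,du-\frac16\int_\Omega\Ric(z,z)\,dz.
\]
As $I$ is Lipschitz, it suffices to compute $I(1)$. By rotational symmetry about $e$,
\[
I(1)=\Ric(e,e)\Big[\frac1{12}\int_\Gamma u_2^2\,du+\frac16\int_\Omega(z_2^2-z_1^2)\,dz\Big]-\frac{\Sc}{6}\int_\Omega z_2^2\,dz.
\]
The field $z_1z_2\,(z_2,-z_1,0,\cdots,0)$ has divergence $z_2^2-z_1^2$, and its outward normal component on $\partial\Omega$ is $\frac12|z_1|z_2^2$. Hence $\int_\Omega(z_2^2-z_1^2)\,dz=\int_\Gamma(u_1-\frac12)u_2^2\,du$, and the bracket equals $\frac16\int_\Gamma u_1u_2^2\,du$.

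Projection along $e$ carries $u_1\,du$ to Lebesgue measure on the $(m-1)$-ball of radius $\sqrt3/2$, whose volume is $D$. The bracket is therefore
\[
\frac16\cdot D\cdot\frac{3/4}{m+1}=\frac{D}{8(m+1)}.
\]
Evaluating the curvature at $(x,v)$ instead of at the midpoint changes $W_0$ by $O(\eps^3)$. \qed

\subsection{Proof of Lemma \ref{lem:initial}}\label{sec:initial}

For $z\in T_x\M$, the $g_E$-length of the $g$-geodesic from $x$ to $\exp_xz$ is $|z|\int_0^1p(\exp_xtz)^{-1/m}dt$. The chord differs from this length by $O(|z|^3)$. Thus
\[
p(x)^{2/m}\,|\exp_xz-x|_{\mathbb{R}^d}^2=|z|^2(1-2\langle Z,z\rangle)+O(|z|^4).
\]
For $x'=\Phi(x)$ and $u\in\mathbb{S}_{x'}$, put $F:=\eps^{-2}p(x)^{2/m}|\exp_{x'}(\eps tu)-x|^2_{\mathbb{R}^d}$. This is a smooth function of $(\eps,x',u,t)$, including at $\eps=0$. With $u$ transported to $x$, the point $\exp_{x'}(\eps tu)$ has normal coordinate $z=\eps tu+\eps^2Z+O(\eps^3)$. So for bounded $t$,
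\[
F=t^2+2\eps\langle Z,u\rangle(t-t^3)+\eps^2F_2(x',u,t)+O(\eps^3)
\]
in $C^1$, with $F_2$ smooth. The term of order $\eps$ vanishes at $t=1$.

Put $H_0:=\kappa-\frac12\Pi_0F_2(\cdot,\cdot,1)$. On the boundary of $B_{\eps^2H_0}(x')$, the function $F$ is independent of $u$ up to $O(\eps^3)$. By \eqref{vol}, this set has measure $(1+O(\eps^3))k/n$. Moreover $\partial_tF=2t+O(\eps)$, and $F>2$ outside $\cB(x',C\eps)$, since chordal and geodesic distances are comparable. It follows that the Euclidean balls about $x$ of measures $(1\mp C\nu)k/n$ lie between the sets $B_{\eps^2H_0\mp C'(\eps^3+\nu)}(x')$. By \eqref{conc}, $NN_0$ lies between these Euclidean balls.

If $p$ is constant, then $Z=0$ and $F=t^2+O(\eps^2)$ in $C^1$. The sublevel set of measure $k/n$ has level $1+O(\eps^2)$, and the implicit function theorem gives the second claim. \qed

\subsection{Proof of Lemma \ref{lem:invariant}}\label{sec:invariant}

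We may assume $K\geq1$. Put $\delta:=K\eps^2$.

{\it Size.} The function $\cC h(x,\cdot)$ is $C\delta$-Lipschitz, because the caps centered at $v$ and $v'$ differ by a set of area $O(|v-v'|)$. If $s\leq2$, there is $a\in G$ within $O(\eps)$ of the identity with $ax=y$. Then $da^{-1}\bar v=-v+O(\eps)$, and $\cC h(y,\bar v)=\cC h(x,da^{-1}\bar v)$ by invariance. So $h$ has size $C\delta$, and Lemma \ref{lem:round} applies.

{\it A Lipschitz bound.} We claim that
\begin{equation}\label{lipW}
z\mapsto W_h(x,\exp_x\eps z)-V(|z|)\quad\text{is $C\eps$-Lipschitz on }\{1/2\leq|z|\leq3/2\}.
\end{equation}
Let $\psi:\M\to[0,1]$ be smooth, equal to $1$ on $\cB(x,(1-2\delta)\eps)$ and to $0$ outside $\cB(x,(1+2\delta)\eps)$. Put $F_\psi(y):=\eps^{-m}\int_{B_h(y)}\psi\,d\mu$. Since $B_h(ay)=aB_h(y)$ for $a\in G$, the function $F_\psi$ is smooth.

Given $e\in\mathbb{S}_y$, transitivity provides a Killing field $Y$ generated by $G$ with $Y(y)=e$ and $\|Y\|_{C^1}\leq C$. Then $\partial_eF_\psi(y)=\eps^{-m}\int_{B_h(y)}\mathrm{div}(\psi Y)\,d\mu$. Apply the divergence theorem and pass to normal coordinates at $y$, divided by $\eps$. This gives
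\[
\eps\,\partial_eF_\psi(y)=\int_\Sigma\psi\;e\cdot\mathbf{n}+O(\eps),\qquad\Sigma:=\{(1+h(y,u))u:u\in\mathbb{S}_y\},
\]
with the Euclidean area element and outward normal $\mathbf{n}$. Since $\Lip h\leq1$, this area element is at most $C\,du$.

By \eqref{band} with $x$ and $y$ exchanged, $\psi$ agrees on $\Sigma$ with the indicator of $\{u\cdot\bar v\geq s/2\}$, outside a set of area $O(\delta)$. This part of $\Sigma$ is joined to the corresponding cap of the unit sphere by a radial collar of area $O(\delta)$. The constant field $e$ is divergence free, so its fluxes through the two surfaces differ by $O(\delta)$. Its flux through the cap is $-V'(s)\,e\cdot\bar v$, which is the derivative of $\eps V(d(x,\cdot)/\eps)$ at $y$ in direction $e$.

Thus \eqref{lipW} holds for $F_\psi$, with a constant independent of $\psi$. Let $\psi\to1_{B_h(x)}$ in $L^1$. Then $F_\psi\to W_h(x,\cdot)$ uniformly, and \eqref{lipW} follows.

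{\it The new profile.} By \eqref{lipW} and \eqref{vol}, for $V(1.1)\leq\theta'\leq V(0.9)$ the set $\{W_h(x,\cdot)\geq\theta'\}$ is a radial graph with Lipschitz constant $O(\eps)$. Its measure is continuous and strictly decreasing in $\theta'$, and is independent of $x$. Choose $\theta'$ so that the measure is $k/n$, and let $h'$ be the resulting invariant profile. Along each ray, $W_h$ has slope $V'(s)+O(\eps)$ for $|s-1|\leq1/2$, and equals $V(s)+O(\delta)$ everywhere. So $W_h$ selects $h'$ with defect $0$.

By Lemma \ref{lem:round}, $W_h$ also selects $\cT h$ with defect $C\eps\delta$, for some $\theta$ and $\beta$. Evaluating on the boundary of $B_{h'}(x)$, we get
\[
\beta\,(h'-\cT h)=\theta(x)-\theta'+O(\eps\delta).
\]
If $|\theta(x)-\theta'|$ exceeded a large multiple of $\eps\delta$, then $h'-\cT h$ would have one sign on $\mathbb{S}_x$ and absolute value at least $c|\theta(x)-\theta'|$. This is impossible, since the measures of $B_{h'}(x)$ and $B_{\cT h}(x)$ differ by $O(\eps^{m+1}\delta)$. Hence $h'-\cT h=O(\eps\delta)$. \qed

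\subsection{Proof of Proposition \ref{prop:unstable}}

On functions $e^{ibx_1}\phi(v)$, the operator \eqref{linearized} acts as $2\Pi_0P\cC$, where
\[
P\phi(v):=\tfrac12\big(\phi(v)+e^{ibv_1}\phi(-v)\big)
\]
is an orthogonal projection on $L^2(\mathbb{S}^{m-1})$. Its nonzero eigenvalues are those of the compact self-adjoint operator $2P\cC\Pi_0P$. We bound the largest one from below with the test function $\phi:=e^{ibv_1/2}H$, where $H:=v_1^2-1/m$.

We have $P\phi=\phi$ and $\|\phi\|=\|H\|$, and the mean of $\phi$ is $O(b^2)$. Using $\cC H=H/2$, we obtain
\begin{align*}
2\langle\cC\Pi_0\phi,\phi\rangle&=\frac2D\iint_{u\cdot v\geq1/2}\cos\frac{b(u_1-v_1)}{2}\,H(u)H(v)\,du\,dv+O(b^4)\\
&=\|H\|^2+\frac{b^2}{4}\Big(2\langle\cC(v_1H),v_1H\rangle-\|v_1H\|^2\Big)+O(b^4).
\end{align*}
By the three-term recurrence for Legendre polynomials, $v_1H$ is a sum of harmonics of degrees one and three. Their squared norms are $\frac{2(m-1)}{m(m+2)}\|H\|^2$ and $\frac{3m}{(m+2)(m+4)}\|H\|^2$. Lemma \ref{lem:mult} gives $c_1=1$ and $c_3=\frac{m-2}{4(m+1)}$. The expression in parentheses is therefore
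\[
\Big(\frac{2(m-1)}{m(m+2)}-\frac{3m}{2(m+1)(m+2)}\Big)\|H\|^2=\frac{m-2}{2m(m+1)}\|H\|^2,
\]
and the Rayleigh principle gives the claim. \qed

\end{document}
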